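# Learning the Predictor in Optimistic Mirror Descent for Sparsity and Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic mirror descent depends on a good predictor of the next gradient. Once it also adapts to sparsity or curvature, its regret bound is no longer a function of the total squared prediction error, and the predictor with the least squared error can be far from the best one. We ask whether the best of $K$ predictors can still be learned online. Existing methods either multiply the bound by a factor that grows with $K$ or pay separately in every coordinate. We show that neither loss is necessary. First we give one aggregation rule for all bounds with diminishing returns, which include the diagonal, full-matrix and curvature-adaptive bounds. It loses a factor of 6, plus the price of $O(\log K)$ worst-case rounds. Then we reduce the factor to 1 for the diagonal bound, at an additive cost proportional to the number of coordinates in which the best predictor errs. Finally we show that both additive terms are needed, and that no rule which averages the predictors can achieve a constant factor.

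## 1 Introduction

In online convex optimization a learner picks $\hat x_t$ from a convex set $\Omega\subseteq\mathbb R^n$, pays $f_t(\hat x_t)$ for a convex loss it did not know, and sees a subgradient $g_t\in\partial f_t(\hat x_t)$. It is judged by its regret $\sum_{t=1}^T (f_t(\hat x_t)-f_t(x^*))$ against each fixed $x^*\in\Omega$.

Chiang et al. [7] and Rakhlin and Sridharan [18] showed that a guess $\tilde g_t$ of the next subgradient brings the regret down to the order of $(\sum_t\|g_t-\tilde g_t\|^2)^{1/2}$. Mohri and Yang [16] and Kamalaruban [12] combined this with the per-coordinate learning rates of [9, 15]. For $\Omega\subseteq\prod_i[-R_i,R_i]$, Kamalaruban's bound is $2\sqrt2$ times

$$\sum_{i=1}^n R_i\sqrt{\sum_{t=1}^T (g_{t,i}-\tilde g_{t,i})^2},\tag{1}$$

apart from a start-up term in each coordinate. The same paper gives full-matrix, curvature-adaptive and composite versions. It leaves the predictor to the user, mentioning the last gradient and the average of the past gradients as examples. This raises a question that, to our knowledge, has not been studied.

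*Given $K$ predictors, can we forecast so that a bound such as (1) is nearly as small as it is for the best of them?*

The difficulty is that (1) is not a sum over rounds. A second error in a coordinate is cheaper than the first, so the price of an error depends on who makes it.

Rakhlin and Sridharan [18] learn the predictor by exponential weights on the squared error. This suits their bound but not (1). Take $R_i=1$, let one predictor always err by $1$ in the first coordinate, and let another err by $1/2$ in a coordinate that cycles through $1,\dots,n$. The second has the smaller squared error, but (1) equals $\sqrt{nT}/2$ for it and $\sqrt T$ for the first. Running their method separately in each coordinate avoids this. It then adds a term of order $\sqrt{\log K}$ for each of the $n$ coordinates, even if one predictor is perfect.

Another approach is to run one learner per predictor and combine the plays. The combiner of Bhaskara et al. [2] loses a factor of $\log K$. The guarantees obtainable from the methods of Cutkosky [8] and Chen et al. [5] contain a term that can be $\sqrt{\log K}$ times (1). For a family of predictors with $d$ parameters, these factors are polynomial in $d$. Online learning with global costs [10, 13] also treats objectives that are not sums over rounds, but there the objective is a convex function of the accumulated losses, whereas (1) is concave in the accumulated squared errors.

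Our rule lets each predictor charge an error its marginal cost given the past errors of *both* that predictor and the learner. Experts with their own loss functions are due to Chernov and Vovk [6]. The weight update follows [14, 4], and comparing two solutions through their union is standard for submodular functions [17].

We obtain the following results.

- For every bound with diminishing returns, a forecast within a factor of 6 of the best predictor, plus the price of $O(\log K)$ rounds (Section 3).
- For (1), a forecast with leading factor 1. The resulting regret bound keeps the constant $2\sqrt2$ of [12], now for the best predictor in hindsight (Section 4).
- Extensions to matrix learning rates and to curved and composite losses (Sections 4 and 5).
- Lower bounds for both additive terms, an $\Omega(\sqrt{\log K})$ loss for every averaging rule, and an $\Omega(\log K)$ loss without diminishing returns (Section 6).

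Proofs that do not follow their statements are in the appendix.

## 2 Notation and Background

Write $[n]=\{1,\dots,n\}$, $H_{a:b}=\sum_{s=a}^bH_s$ and $z_+=\max\{z,0\}$. Empty sums are zero. The unit vectors are $\mathbf u_i$. For a positive semidefinite matrix $A$, put $\|x\|_A^2=x^\top Ax$, and let $A^\dagger$ be the pseudo-inverse. Throughout, $K\ge2$ and

$$m=\lfloor\log_2K\rfloor,\qquad L=\ln(2K),\qquad \rho_p=\min\{L,\sqrt{pL}\}.$$

In round $t$ the predictors announce $\tilde g_t^1,\dots,\tilde g_t^K$, the learner issues a forecast $\tilde g_t$, and then $g_t$ is revealed. Gradients and predictions lie in a known compact convex set $\mathcal G$ and are otherwise arbitrary. The errors are

$$e_t=g_t-\tilde g_t,\qquad e_t^k=g_t-\tilde g_t^k.$$

A *history* is a finitely supported sequence $X=(X_0,X_1,\dots)$ of positive semidefinite $n\times n$ matrices. Histories are added and ordered slot by slot. Let $[v]_t$ be the history with $vv^\top$ in slot $t$ and zeros elsewhere, and put

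$$E_t=\sum_{s=1}^t[e_s]_s,\qquad E_t^k=\sum_{s=1}^t[e_s^k]_s.$$

For a real function $\mathcal C$ on histories, its *marginals* are $\mathcal C(Z\mid X)=\mathcal C(X+Z)-\mathcal C(X)$.

**Definition.** $\mathcal C$ is a *diminishing cost* if $\mathcal C(0)=0$, each map $v\mapsto\mathcal C([v]_t\mid X)$ is continuous, and

$$0\le\mathcal C(Z\mid Y)\le\mathcal C(Z\mid X)\qquad\text{for all histories } Z \text{ and } X\preceq Y.\tag{2}$$

It is *stationary* if it depends only on $\sum_tX_t$. We assume that its values on histories supported on slots $0,\dots,t$ are known before forecast $t$.

Since $\mathcal C(Z+Z'\mid X)=\mathcal C(Z\mid X)+\mathcal C(Z'\mid X+Z)$, marginals are monotone and subadditive in $Z$. Together with $(u+v)(u+v)^\top\preceq2uu^\top+2vv^\top$, this shows that $d(v)=\mathcal C([v]_t\mid X)$ satisfies

$$d(-v)=d(v)\ge 0,\qquad d(u+v)\le2d(u)+2d(v).\tag{3}$$

The bounds of [12] lead to three examples.

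*Diagonal cost.* For $R_i>0$, let
$$\mathcal C_{\rm diag}(X)=\sum_iR_i\sqrt{\textstyle\sum_t(X_t)_{ii}}.$$
Then $\mathcal C_{\rm diag}(E_T)$ is (1).

*Matrix cost.* Identify $\mathbb R^n$ with the $p\times q$ matrices by stacking columns. Let $\mathcal L(M)$ be the sum of the $q$ diagonal $p\times p$ blocks of $M$, and let
$$\mathcal C_{\rm mat}(X)=\operatorname{tr}\big(\mathcal L(\textstyle\sum_tX_t)^{1/2}\big).$$
With errors written as matrices, $\mathcal C_{\rm mat}(E_T)=\operatorname{tr}\big((\sum_te_te_t^\top)^{1/2}\big)$. The full-matrix bound of [12] corresponds to $q=1$.

*Curvature cost.* Split the coordinates into $r$ blocks, and let $\operatorname{tr}_j$ be the trace over block $j$. For radii $R_j>0$ and curvatures $H_{t,j}\ge0$, let
$$\mathcal C_{\rm curv}(X)=\sum_{j=1}^r\inf_{\lambda>0}\Big\{4R_j^2\lambda+\sum_{t\ge0}\frac{\operatorname{tr}_jX_t}{H_{1:t-1,j}+\lambda}\Big\}.$$

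**Proposition 1.** *These three functions are diminishing costs. For each of them, $v\mapsto\mathcal C([v]_t\mid X)$ is convex.*

## 3 Aggregation under Diminishing Returns

Algorithm 1 keeps a weight and a distance function for each predictor. It forecasts the point with the least weighted distance to the predictions. This point may follow different predictors in different directions, so it need not lie in their convex hull. The padding $P$ is an optional record of fictitious errors, used to make all marginals small.

> **Algorithm 1: Aggregation by Joint Marginals**
>
> **Input:** a diminishing cost $\mathcal C$, a history $P$ supported on slot $0$, and $\Gamma>0$ with $\mathcal C([v]_t\mid P)\le\Gamma$ for all $t\ge1$ and $v\in\mathcal G-\mathcal G$.
>
> **Initialize:** $w_0^k=1/K$.
>
> **For** $t=1,2,\dots$
>
> 1. Set $d_t^k(v)=\mathcal C([v]_t\mid P+E_{t-1}+E_{t-1}^k)/\Gamma$.
> 2. Forecast a minimizer $\tilde g_t$ over $\mathcal G$ of
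> $$F_t(y)=\sum_kw_{t-1}^k\,d_t^k(y-\tilde g_t^k).\tag{4}$$
> 3. Observe $g_t$ and update
> $$w_t^k=w_{t-1}^k\Big(1+\frac{d_t^k(e_t)-4d_t^k(e_t^k)}{13}\Big).\tag{5}$$

By Proposition 1, step 2 is a convex program in all three examples. We state the properties of the update for arbitrary forecasts, since Section 4 uses a different one.

**Lemma 1.** *Let the functions $d_t^k$ satisfy (3) and be at most $1$ on $\mathcal G-\mathcal G$. Let $w_0^k\in(0,1]$, let $\tilde g_t\in\mathcal G$ be arbitrary, and define $F_t$ and $w_t^k$ by (4) and (5). Then*

$$\sum_k(w_t^k-w_{t-1}^k)\le\tfrac2{13}\big(F_t(\tilde g_t)-F_t(g_t)\big).\tag{6}$$

*Moreover, if $w_T^k\le1$, then*

$$\sum_{t=1}^Td_t^k(e_t)\le5\sum_{t=1}^Td_t^k(e_t^k)+14\ln\frac1{w_0^k}.\tag{7}$$

*Proof.* By (3),
$$d_t^k(e_t)\le2d_t^k(e_t^k)+2d_t^k(\tilde g_t-\tilde g_t^k).$$
Since $\sum_kw_{t-1}^kd_t^k(e_t^k)=F_t(g_t)$, the left side of (6) is at most $\frac1{13}(2F_t(g_t)+2F_t(\tilde g_t)-4F_t(g_t))$, as claimed.

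For $a,b\in[0,1]$ we have
$$\ln\Big(1+\frac{a-4b}{13}\Big)\ge\ln\Big(1+\frac a{13}\Big)+\ln\Big(1-\frac{4b}{13}\Big)\ge a\ln\frac{14}{13}-b\ln\frac{13}9,$$
where the first step uses $1+x-y\ge(1+x)(1-y)$ for $x,y\ge0$ and the second uses concavity. Sum over $t$ and use $\ln w_T^k\le0$. Then (7) follows from $\ln\frac{13}9\le5\ln\frac{14}{13}$ and $1\le14\ln\frac{14}{13}$. ∎

The next proof uses both halves of the joint history. Including the predictor's errors ensures that it is never charged more than its own cost. Including the learner's errors ensures that the charges cover the learner's cost.

**Theorem 1.** *For every $T$ and $k$, Algorithm 1 satisfies*
$$\mathcal C(E_T)\le6\,\mathcal C(E_T^k)+\mathcal C(P)+14\,\Gamma\ln K.$$

*Proof.* By (2) and (3), the functions $d_t^k$ meet the conditions of Lemma 1. As $g_t\in\mathcal G$, we have $F_t(\tilde g_t)\le F_t(g_t)$. By (6) the total weight never exceeds $1$, so (7) holds for every $k$.

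Put $J_t=P+E_t+E_t^k$. Since $J_{t-1}\succeq E_{t-1}^k$, (2) gives
$$\Gamma\sum_td_t^k(e_t^k)\le\sum_t\mathcal C([e_t^k]_t\mid E_{t-1}^k)=\mathcal C(E_T^k).$$
On the other hand,
$$\begin{aligned}
\mathcal C(E_T)\le\mathcal C(J_T)&=\mathcal C(P)+\sum_t\mathcal C([e_t]_t+[e_t^k]_t\mid J_{t-1})\\
&\le\mathcal C(P)+\Gamma\sum_t\big(d_t^k(e_t)+d_t^k(e_t^k)\big)\\
&\le\mathcal C(P)+6\,\Gamma\sum_td_t^k(e_t^k)+14\,\Gamma\ln K,
\end{aligned}$$
where the three inequalities use monotonicity, subadditivity and (7), in that order. Combining the two displays proves the theorem. ∎

For a stationary cost, define the worst-case price of $m$ rounds by
$$W(m)=\sup\Big\{\mathcal C\Big(\sum_{t=1}^m[v_t]_t\Big):v_1,\dots,v_m\in\mathcal G-\mathcal G\Big\}.$$
This can be much smaller than $mW(1)$. A greedy choice of padding makes it the additive term.

**Corollary 1.** *For every stationary diminishing cost with $W(m)>0$, there are $P$ and $\Gamma$ for which Algorithm 1 satisfies, for all $T$,*
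$$\mathcal C(E_T)\le6\min_k\mathcal C(E_T^k)+17\,W(\lfloor\log_2K\rfloor).$$

*Proof.* Start from $P_0=0$. For $l\in[m]$, let $v_l$ maximize $\mathcal C([v]_0\mid P_{l-1})$ over $\mathcal G-\mathcal G$, and put $P_l=P_{l-1}+[v_l]_0$. Take $P=P_m$, so that $\mathcal C(P)\le W(m)$.

By (2) and stationarity, every $v\in\mathcal G-\mathcal G$ satisfies $\mathcal C([v]_t\mid P)\le\mathcal C(P_l)-\mathcal C(P_{l-1})$ for each $l$. Averaging over $l$ shows that $\Gamma=W(m)/m$ is admissible. Now apply Theorem 1 and $\ln K\le1.1\,m$. ∎

Theorem 3 below shows that $W(m)$ is the correct additive term for every such cost and every $\mathcal G$.

## 4 Optimistic Mirror Descent with Sparse Errors

For the diagonal cost, the constant factor is needed only while the errors in a coordinate are small. After that, squared loss is the better tool. Algorithm 2 therefore gives each predictor a second weight, which compares squared errors on all subsets of coordinates at once.

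Let $G>0$ bound the diameter of $\mathcal G$ in the norm $\sum_iR_i|v_i|$. We describe the algorithm after multiplying coordinate $i$ of all gradients and predictions by $R_i/G$. In these units, $\|v\|_2\le\|v\|_1\le1$ on $\mathcal G-\mathcal G$. Put
$$\alpha_{t,i}=\sum_{s\le t}e_{s,i}^2,\qquad\beta_{t,i}^k=\sum_{s\le t}(e_{s,i}^k)^2,\qquad J_{t,i}^k=\alpha_{t,i}+\beta_{t,i}^k,\qquad D_{t,i}^k=\alpha_{t,i}-\beta_{t,i}^k.$$

> **Algorithm 2: Aggregation for the Diagonal Cost**
>
> **Initialize:** $w_0^k=\omega_0^k=1/(2K)$.
>
> **For** $t=1,2,\dots$
>
> 1. Set $\theta_{t,i}^k=1/(1+\exp(-D_{t-1,i}^k/4))$ and
> $$d_t^k(v)=\sum_{i:\,J_{t-1,i}^k\le1}\Big(\sqrt{J_{t-1,i}^k+v_i^2}-\sqrt{J_{t-1,i}^k}\Big).$$
> 2. With $F_t$ as in (4), forecast a minimizer $\tilde g_t$ over $\mathcal G$ of $\frac2{13}F_t+U_t$, where
> $$U_t(y)=\frac14\sum_k\omega_{t-1}^k\sum_i\theta_{t,i}^k(y_i-\tilde g_{t,i}^k)^2.$$
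> 3. Observe $g_t$, update $w_t^k$ by (5), and set
> $$\omega_t^k=\frac1{2K}\prod_{i=1}^n\frac{1+\exp(D_{t,i}^k/4)}2.$$

The objective in step 2 is convex and separable, and it can be evaluated in $O(Kn)$ operations.

**Theorem 2.** *In the original units, let $c_i^k=R_i\big(\sum_{t\le T}(e_{t,i}^k)^2\big)^{1/2}$, so that $\mathcal C_{\rm diag}(E_T^k)=\sum_ic_i^k$. For every $T$ and $k$, Algorithm 2 satisfies*
$$\mathcal C_{\rm diag}(E_T)\le\sum_ic_i^k+15\sum_i\min\{c_i^k,G\}+22\,G\rho_n.$$

*Proof.* We work in the rescaled units, in which $R_i=G=1$.

*Step 1: the total weight does not increase.* Expanding the product gives
$$\omega_t^k=\frac{2^{-n}}{2K}\sum_{S\subseteq[n]}\exp\Big(\frac14\sum_{i\in S}D_{t,i}^k\Big).\tag{8}$$
Fix $k$ and $S$. Put $z=\tilde g_t^k-\tilde g_t$, so that $e_t^k=e_t-z$, and put $x=\frac12\sum_{i\in S}e_{t,i}z_i$. Since $\|e_t\|_2,\|z\|_2\le1$, we have $|x|\le\frac12$ and $x^2\le\frac14\sum_{i\in S}z_i^2$. In round $t$ the term of (8) indexed by $S$ is therefore multiplied by
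$$\exp\Big(x-\frac14\sum_{i\in S}z_i^2\Big)\le\exp(x-x^2)\le1+x.$$
The sets containing $i$ carry a fraction $\theta_{t,i}^k$ of $\omega_{t-1}^k$. Summing over $S$ and $k$, we get
$$\sum_k(\omega_t^k-\omega_{t-1}^k)\le-\langle\nabla U_t(\tilde g_t),g_t-\tilde g_t\rangle\le\tfrac2{13}\big(F_t(g_t)-F_t(\tilde g_t)\big),$$
where the last step uses the optimality of $\tilde g_t$ and the convexity of $F_t$ and $\mathcal G$.

Each $d_t^k$ is a sum of one-dimensional marginals, so it satisfies (3). Also $d_t^k(v)\le\|v\|_1$. Hence (6) applies, and its right side cancels the right side above. It follows that $w_T^k\le1$ and $\omega_T^k\le1$ for all $k$.

Now fix $k$. Write $\alpha_i,\beta_i,D_i$ for the values at time $T$, and put $N=\sum_i\min\{\sqrt{\beta_i},1\}$.

*Step 2: small errors.* Let $t_i$ be the last round $t\le T$ with $J_{t-1,i}^k\le1$. Coordinate $i$ contributes to $d_t^k$ exactly in rounds $1,\dots,t_i$, and $\beta_{t_i,i}^k\le2$. As in Theorem 1, diminishing returns gives
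$$\sum_td_t^k(e_t^k)\le\sum_i\sqrt{\beta_{t_i,i}^k}\le\sqrt2\,N.$$
For each $i$, either $t_i=T$ or $J_{t_i,i}^k>1$. By subadditivity and (7),
$$\sum_i\min\{\sqrt{\alpha_i},1\}\le\sum_i\sqrt{J_{t_i,i}^k}\le\sum_t\big(d_t^k(e_t)+d_t^k(e_t^k)\big)\le9N+14L.\tag{9}$$

*Step 3: squared errors.* Let $\ell(s)=\ln\frac{1+\exp(s)}2$, and note that $\ell(s)\ge\max\{s/2,-\ln2\}$. The inequality $\omega_T^k\le1$ says that $\sum_i\ell(D_i/4)\le L$. A term with $D_i\ge0$ is at least $D_i/8$. A term with $D_i<0$ is at least $-\min\{\beta_i/8,\ln2\}$. Therefore
$$\sum_i(D_i)_+\le8L+\sum_i\min\{\beta_i,8\ln2\}\le8L+6N.\tag{10}$$

*Step 4: conclusion.* Considering the cases $\alpha_i\le1$ and $\alpha_i>1$ gives
$$\sqrt{\alpha_i}-\sqrt{\beta_i}\le\min\{\sqrt{\alpha_i},1\}+(D_i)_+.$$
By (9) and (10), $\sum_i(\sqrt{\alpha_i}-\sqrt{\beta_i})\le15N+22L$. This is the claim when $L\le n$. When $L>n$, use $\sqrt{\alpha_i}-\sqrt{\beta_i}\le\sqrt{(D_i)_+}$ instead. By Cauchy–Schwarz, (10) and $N\le n$, the sum is then at most $\sqrt{14nL}$. ∎

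If predictor $k$ errs in only $s$ coordinates, the excess over its cost is $O(G(s+\log K))$. This holds for every $n$ and $T$, however the other predictors behave.

We now pass the forecasts to a single copy of optimistic mirror descent. The bound in [12] has a start-up term in every coordinate, which would bring back the dimension. We avoid it by choosing the regularizer after the error is seen, as in the proximal updates of [15, 16, 11].

The setting below also covers Section 5. The set $\Omega$ is compact and convex. The loss is $f_t+\psi_t$, where $\psi_t$ is continuous, convex and known before round $t$. Along with $g_t$, the learner observes a matrix $H_t\succeq0$ such that
$$f_t(x)\ge f_t(\hat x_t)+\langle g_t,x-\hat x_t\rangle+\tfrac12\|x-\hat x_t\|_{H_t}^2\qquad\text{for all }x\in\Omega.$$
The choice $H_t=0$ is always valid. We write $\mathrm{Reg}_T$ for the regret on the losses $f_t+\psi_t$ against an arbitrary $x^*\in\Omega$.

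> **Algorithm 3: Optimistic Mirror Descent with Aggregated Forecasts**
>
> **Initialize:** $x_1\in\Omega$ and $A_0=0$.
>
> **For** $t=1,2,\dots$
>
> 1. Obtain $\tilde g_t$ and play
> $$\hat x_t\in\arg\min_{x\in\Omega}\ \langle\tilde g_t,x\rangle+\psi_t(x)+\tfrac12\|x-x_t\|_{A_{t-1}}^2.$$
> 2. Observe $g_t$ and $H_t$. Choose $Q_t\succeq0$ so that $e_t$ is in the range of $A_t=A_{t-1}+H_t+Q_t$.
> 3. Update
> $$x_{t+1}\in\arg\min_{x\in\Omega}\ \langle g_t,x\rangle+\psi_t(x)+\tfrac12\|x-x_t\|_{A_{t-1}}^2+\tfrac12\|x-\hat x_t\|_{H_t+Q_t}^2.$$

The analysis of this update is standard, and we include it for completeness.

**Lemma 2.** *For any forecasts, Algorithm 3 satisfies*
$$\mathrm{Reg}_T\le\frac12\sum_{t=1}^T\|e_t\|_{A_t^\dagger}^2+\frac12\sum_{t=1}^T\|x^*-\hat x_t\|_{Q_t}^2.$$

With per-coordinate learning rates we obtain the bound announced in the introduction.

**Corollary 2.** *Let $\Omega\subseteq\prod_i[-R_i,R_i]$. Run Algorithm 3 with the forecasts of Algorithm 2, with $H_t=0$, and with diagonal $A_t$ given by $(A_t)_{ii}=(\sum_{s\le t}e_{s,i}^2)^{1/2}/(\sqrt2R_i)$. Then, for every $T$,*
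$$\mathrm{Reg}_T\le\min_k\Big\{2\sqrt2\sum_ic_i^k+43\sum_i\min\{c_i^k,G\}\Big\}+63\,G\rho_n.$$

*Proof.* For $a_t\ge0$ we have $\sum_ta_t/\sqrt{a_{1:t}}\le2\sqrt{a_{1:T}}$, with $0/0=0$. So the first term of Lemma 2 is at most $\sqrt2\,\mathcal C_{\rm diag}(E_T)$. Since $|x_i^*-\hat x_{t,i}|\le2R_i$, the second is at most $2\sum_iR_i^2(A_T)_{ii}=\sqrt2\,\mathcal C_{\rm diag}(E_T)$. Apply Theorem 2. ∎

As an example, let $\mathcal G$ be symmetric and consider the filters $\tilde g_t=\sum_{l=1}^d\phi_lg_{t-l}$ with $\|\phi\|_1\le1$, where $g_s=0$ for $s\le0$. A $1/T$-net of these has at most $(2T+1)^d$ members, and rounding to it changes (1) by at most $G$. So the regret is at most a constant times the value of (1) for the best filter, plus $O(Gd\log T)$. The constant does not depend on $d$, although the running time is exponential in $d$.

The next corollary treats matrix learning rates. For $q>1$ the update is the one-sided preconditioner analysed without predictions in [19].

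**Corollary 3.** *Let $\Omega\subseteq\mathbb R^{p\times q}$ have diameter at most $D$ in the operator norm, and let $\mathcal G$ have diameter at most $G$ in the nuclear norm. Algorithms 1 and 3 can be run so that, for every $T$,*
$$\mathrm{Reg}_T\le\sqrt2\,D\Big(6\min_k\mathcal C_{\rm mat}(E_T^k)+14\,G\rho_p\Big).$$

## 5 Curved and Composite Losses

Split the coordinates into $r$ blocks, and write $v_{(j)}$ for block $j$ of $v$. Suppose that $\|(x-x')_{(j)}\|_2\le2R_j$ on $\Omega$, and that $H_t$ is diagonal with the value $H_{t,j}$ on block $j$. Let $G$ bound the diameter of $\mathcal G$ in the norm $\sum_jR_j\|v_{(j)}\|_2$.

We use the balancing rule of Bartlett, Hazan and Rakhlin [1] in each block. That is, $Q_t$ is diagonal, and its value on block $j$ is the nonnegative solution $\lambda_{t,j}$ of
$$4R_j^2\,\lambda_{t,j}\,(H_{1:t,j}+\lambda_{1:t,j})=\|e_{t,(j)}\|_2^2.\tag{11}$$

**Corollary 4.** *With (11), and with forecasts from Algorithm 1 for $\mathcal C_{\rm curv}$ and a suitable padding, Algorithm 3 satisfies, for every $T$,*
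$$\mathrm{Reg}_T\le6\min_k\sum_{j=1}^r\inf_{\lambda>0}\Big\{4R_j^2\lambda+\sum_{t=1}^T\frac{\|e_{t,(j)}^k\|_2^2}{H_{1:t-1,j}+\lambda}\Big\}+56\,G\rho_r.$$

*Proof.* Lemma 2 and (11) give $\mathrm{Reg}_T\le\sum_j4R_j^2\lambda_{1:T,j}$. Fix $j$ and $\lambda>0$, and let $s\in\{0,\dots,T\}$ be the last index with $\lambda_{1:s,j}\le\lambda$. For $t>s$, (11) gives
$$4R_j^2\lambda_{t,j}\le\frac{\|e_{t,(j)}\|_2^2}{H_{1:t-1,j}+\lambda}.$$
Summing over $t$ and $j$ shows that $\mathrm{Reg}_T\le\mathcal C_{\rm curv}(E_T)$.

Choose $P$ so that its matrix has trace $\delta^2/R_j^2$ on block $j$. Then $\mathcal C_{\rm curv}(P)=4r\delta$. Dropping the curvature from the denominators gives, for $v\in\mathcal G-\mathcal G$,
$$\mathcal C_{\rm curv}([v]_t\mid P)\le4\sum_j\Big(\sqrt{\delta^2+R_j^2\|v_{(j)}\|_2^2}-\delta\Big)\le4\min\Big\{G,\frac{G^2}{2\delta}\Big\}.$$
Use the right side as $\Gamma$, with $\delta=0$ if $L\le r$ and $\delta=G\sqrt{L/r}$ otherwise. In both cases $\mathcal C_{\rm curv}(P)+14\,\Gamma\ln K\le56\,G\rho_r$. Apply Theorem 1. ∎

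Take one block, and assume $H_{t,1}\le\gamma$ as in [12]. Replacing $\lambda$ by $\lambda+\gamma$ then recovers the Euclidean curvature-adaptive bound of [12] for the best predictor, up to constant factors and additive terms that do not depend on $T$. With $n$ blocks, the bound adapts at once to sparsity, to the curvature of each coordinate, and to the predictor. The composite terms $\psi_t$ do not enter the right side of any of these bounds.

## 6 Lower Bounds

In this section the learner may be randomized, and unless stated otherwise it may forecast any point of $\mathbb R^n$. The instances are random and independent of its coins. We begin with the additive term of Corollary 1.

**Theorem 3.** *Fix a stationary diminishing cost, a set $\mathcal G$ and a learner. The supremum of $\mathbb E\,\mathcal C(E_m)$ over instances in which one of the $K$ predictors makes no error is at least $W(m)/5$.*

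*Proof.* Take any $v_t=a_t-b_t$ with $a_t,b_t\in\mathcal G$, for $t\in[m]$. Let each $g_t$ be $a_t$ or $b_t$ according to an independent fair coin. Let the predictors include all $2^m$ possible sequences, so that one of them is perfect.

Put $d_t(v)=\mathcal C([v]_t\mid E_{t-1})$. By (3),
$$d_t(v_t)\le2d_t(a_t-\tilde g_t)+2d_t(b_t-\tilde g_t).$$
The right side is four times the conditional expectation of $d_t(e_t)$. Hence $\mathbb E\sum_td_t(v_t)\le4\,\mathbb E\,\mathcal C(E_m)$. For $V=\sum_t[v_t]_t$, monotonicity, subadditivity and (2) give
$$\mathcal C(V)\le\mathcal C(E_m+V)\le\mathcal C(E_m)+\sum_td_t(v_t).$$
So $\mathcal C(V)\le5\,\mathbb E\,\mathcal C(E_m)$. Take the supremum over $v_1,\dots,v_m$. ∎

For the diagonal cost, this term is also unavoidable in the regret itself, whatever algorithm is used. The middle term of Theorem 2 is needed too, already for two predictors.

**Theorem 4.** *Let $R_i=1$, and let $\mathcal G$ be the $\ell_1$ ball of radius $G/2$.*

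*(a) On $\Omega=[-1,1]^n$ there are linear losses with a perfect predictor on which every online algorithm has expected regret at least $\frac G4\min\{m,\sqrt{nm}\}$.*

*(b) For $K=2$ and each $s\le n$, there is an instance supported on $s$ coordinates on which every learner has*
$$\mathbb E\Big[\mathcal C_{\rm diag}(E_T)-\min_k\mathcal C_{\rm diag}(E_T^k)\Big]\ge\frac{Gs}{22}.$$

Call a learner an *averaging rule* if $\tilde g_t=\sum_kp_{t,k}\tilde g_t^k$ for probability vectors $p_t$, however these are chosen. This includes the rule of [18] and every rule that selects one predictor per round. No such rule achieves a constant factor.

**Theorem 5.** *Let $K=2^m$, $n=K+1$ and $R_i=1$, and let $\mathcal G$ be the unit $\ell_1$ ball. For every integer $\tau\ge1$ there is an instance with $\min_k\mathcal C_{\rm diag}(E_T^k)\le\sqrt{\tau/m}$ on which every averaging rule has $\mathbb E\,\mathcal C_{\rm diag}(E_T)\ge\sqrt\tau/2$.*

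Finally, diminishing returns cannot be weakened to monotonicity and subadditivity. For a family $\mathcal S$ of sets of coordinates, consider
$$\mathcal N(X)=\max_{S\in\mathcal S}\sum_{i\in S}\sqrt{\textstyle\sum_t(X_t)_{ii}}.$$
This function is monotone and subadditive. When $\mathcal G$ is the unit $\ell_1$ ball, its worst-case price of $m$ rounds is at most $2m$.

**Theorem 6.** *Let $K=2^m$. For every integer $\tau\ge1$ there are $n$, $\mathcal S$ and an instance in the unit $\ell_1$ ball with $\min_k\mathcal N(E_T^k)\le2\tau$ on which every learner has $\mathbb E\,\mathcal N(E_T)\ge m\tau/2$.*

Since $\tau$ is arbitrary in Theorems 5 and 6, no additive term depending only on $K$ can absorb these losses.

## 7 Discussion

The predictor in the bounds of [12] does not have to be chosen in advance. These bounds have diminishing returns, and this property alone lets a learner compete with $K$ predictors at a constant factor and the price of $O(\log K)$ rounds. The guarantees hold at every horizon and need only one copy of mirror descent. As in [12], they refer to the gradients actually observed and assume a known bound on the errors.

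Three questions remain open. We do not know the best constant in Theorem 1, although the proof of Theorem 4(b) shows that it is at least $2/\sqrt3$. We have obtained leading factor 1 only for the diagonal cost. Finally, our algorithms keep a state for every predictor, and a polynomial-time version for linear families would be useful.

## Appendix A: Proofs

**Proof of Proposition 1.** We use the facts that $0\preceq M\preceq M'$ implies $M^{1/2}\preceq M'^{1/2}$, and that it also implies $M^{-1/2}\succeq M'^{-1/2}$ when $M\succ0$ [3, Chapter V]. For $M\succ0$ and $Z\succeq0$,
$$\operatorname{tr}(M+Z)^{1/2}-\operatorname{tr}M^{1/2}=\frac12\int_0^1\operatorname{tr}\big((M+sZ)^{-1/2}Z\big)\,ds.$$
This is nonnegative and nonincreasing in $M$. Both properties extend to singular $M$ by continuity. Since $\mathcal L$ is linear and preserves order, $\mathcal C_{\rm mat}$ satisfies (2). Its marginals are convex, because $\operatorname{tr}(M+vv^\top)^{1/2}$ is the nuclear norm of the block matrix $(M^{1/2}\ \ v)$. The cost $\mathcal C_{\rm diag}$ is a positive combination of one-dimensional instances.

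One block of $\mathcal C_{\rm curv}$ has the form $\varphi(z)=\inf_{\lambda>0}h(z,\lambda)$, where $z_t=\operatorname{tr}_jX_t$ and
$$h(z,\lambda)=4R_j^2\lambda+\langle z,\mu(\lambda)\rangle.$$
Each coordinate of $\mu$ is positive and decreasing in $\lambda$. Thus $\varphi$ is monotone and $\varphi(0)=0$.

Let $0\le z\le z'$ and $y\ge0$, and take any $\lambda,\lambda'>0$. Put $\Sigma=h(z+y,\lambda)+h(z',\lambda')$. If $\lambda\le\lambda'$, then
$$h(z'+y,\lambda')+h(z,\lambda)=\Sigma+\langle y,\mu(\lambda')-\mu(\lambda)\rangle\le\Sigma.$$
If $\lambda>\lambda'$, then
$$h(z'+y,\lambda)+h(z,\lambda')=\Sigma+\langle z'-z,\mu(\lambda)-\mu(\lambda')\rangle\le\Sigma.$$
Taking infima gives $\varphi(z'+y)+\varphi(z)\le\varphi(z+y)+\varphi(z')$, which is (2).

Finally, $\|v\|_2^2/(H+\lambda)$ is jointly convex in $(v,\lambda)$. Minimizing over $\lambda$ therefore leaves a finite convex function of $v$, which is continuous. ∎

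**Proof of Lemma 2.** If $h-\frac12\|\cdot\|_A^2$ is convex and $z$ minimizes $h$ over $\Omega$, then
$$h(x)\ge h(z)+\tfrac12\|x-z\|_A^2\qquad\text{for all }x\in\Omega.\tag{12}$$
Up to a constant, the objective in step 3 is
$$h_t(x)=\langle g_t,x-\hat x_t\rangle+\psi_t(x)-\psi_t(\hat x_t)+\tfrac12\|x-x_t\|_{A_{t-1}}^2+\tfrac12\|x-\hat x_t\|_{H_t+Q_t}^2.$$
Applying (12) to step 1 gives, for every $x\in\Omega$,
$$h_t(x)\ge\langle e_t,x-\hat x_t\rangle+\tfrac12\|x-\hat x_t\|_{A_t}^2\ge-\tfrac12\|e_t\|_{A_t^\dagger}^2.$$
Applying (12) to step 3 then gives
$$h_t(x^*)\ge-\tfrac12\|e_t\|_{A_t^\dagger}^2+\tfrac12\|x^*-x_{t+1}\|_{A_t}^2.$$
By the assumption on $H_t$, the regret in round $t$ is at most
$$-h_t(x^*)+\tfrac12\|x^*-x_t\|_{A_{t-1}}^2+\tfrac12\|x^*-\hat x_t\|_{Q_t}^2.$$
Substitute the previous inequality and sum over $t$. The distance terms telescope, and $A_0=0$. ∎

**Proof of Corollary 3.** Write the errors as $p\times q$ matrices and put $M_t=\sum_{s\le t}e_se_s^\top$. Take $H_t=0$, and let $A_t$ be left multiplication by $\sqrt2M_t^{1/2}/D$. Then $Q_t\succeq0$, and $e_t$ is in the range of $A_t$.

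Concavity of $M\mapsto\operatorname{tr}M^{1/2}$, applied on the range of $M_t$, gives
$$\operatorname{tr}\big((M_t^{1/2})^\dagger e_te_t^\top\big)\le2\operatorname{tr}\big(M_t^{1/2}-M_{t-1}^{1/2}\big).$$
Also $(x^*-\hat x_t)(x^*-\hat x_t)^\top\preceq D^2I$. So each of the two terms in Lemma 2 is at most $(D/\sqrt2)\operatorname{tr}M_T^{1/2}$, and $\mathrm{Reg}_T\le\sqrt2D\,\mathcal C_{\rm mat}(E_T)$.

Let $P$ have the matrix $(\delta^2/q)I$ in slot $0$, so that $\mathcal C_{\rm mat}(P)=p\delta$. If $v\in\mathcal G-\mathcal G$ has singular values $\sigma_i$, then
$$\mathcal C_{\rm mat}([v]_t\mid P)=\sum_i\Big(\sqrt{\delta^2+\sigma_i^2}-\delta\Big)\le\min\Big\{G,\frac{G^2}{2\delta}\Big\}.$$
Use the right side as $\Gamma$, with $\delta=0$ if $L\le p$ and $\delta=G\sqrt{L/p}$ otherwise. Then $\mathcal C_{\rm mat}(P)+14\,\Gamma\ln K\le14\,G\rho_p$, and Theorem 1 applies. ∎

**Proof of Theorem 4.** (a) Put $s=\min\{n,m\}$. For each $i\in[s]$, use $\lfloor m/s\rfloor\ge m/(2s)$ rounds with gradient $\pm\frac G2\mathbf u_i$ and independent fair signs. There are at most $m$ rounds, so the predictors can include every sign sequence.

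The expected loss of any algorithm is zero. By Khintchine's inequality, a sum of $l$ fair signs has expected absolute value at least $\sqrt{l/2}$. So the best point of the box has expected loss at most
$$-\frac G2\,s\sqrt{\frac m{4s}}=-\frac G4\sqrt{sm}.$$

(b) By scaling, take $G=2\sqrt8$. Let $\kappa$, $\sigma_i$ and $\sigma_i'$, for $i\in[s]$, be independent fair signs. In round $i$ the gradient is $\sigma_i\mathbf u_i$, and the two predictors, named $+$ and $-$, predict $\pm\mathbf u_i$. In round $s+i$ both predict $0$. The gradient is then $\sqrt8\,\sigma_i'\mathbf u_i$ if $\sigma_i\ne\kappa$, and $0$ otherwise.

In coordinate $i$, predictor $\kappa$ has cost $\sqrt{12}$ if $\sigma_i\ne\kappa$ and $0$ otherwise. Its expected total cost is $\sqrt3\,s$.

For the learner, put $a=|e_{i,i}|$ and $a'=|e_{s+i,i}|$. The event $\{\sigma_i\ne\kappa\}$ is independent of the first $s$ rounds. Hence $a$ has conditional mean at least $1$, both on this event and on its complement. On the event, $a'$ has conditional mean at least $\sqrt8$. By Cauchy–Schwarz, $\sqrt{a^2+a'^2}\ge(a+\sqrt8\,a')/3$. So the learner's expected cost in coordinate $i$ is at least $\frac12\cdot1+\frac12\cdot3=2$. The expected excess is at least $(2-\sqrt3)s\ge Gs/22$. ∎

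**Proof of Theorem 5.** Number the coordinates $0,\dots,K$, and let every gradient be $0$. Put $S_1=[K]$, and for $j\in[m]$ let $S_{j+1}$ be a uniformly random half of $S_j$. There are $m$ stages of $\tau$ rounds. In stage $j$, predictor $k$ predicts $\mathbf u_k/m$ if $k\in S_j$, and $\mathbf u_0$ otherwise. A member of $S_m$ has cost $\sqrt{m\tau}/m=\sqrt{\tau/m}$.

Let $\bar p_{j,k}$ be the average of $p_{t,k}$ over stage $j$, and put $\bar q_j=\sum_{k\notin S_j}\bar p_{j,k}$. By Cauchy–Schwarz, a coordinate $k\in S_j\setminus S_{j+1}$ costs the learner at least $\sqrt\tau\,\bar p_{j,k}/m$. Coordinate $0$ costs at least
$$\sqrt\tau\max_j\bar q_j\ge\frac{\sqrt\tau}m\sum_j\bar q_j.$$
The sets $S_j\setminus S_{j+1}$ are disjoint. Given everything up to the end of stage $j$, each $k\in S_j$ is removed with probability $\frac12$. Therefore
$$\mathbb E\,\mathcal C_{\rm diag}(E_T)\ge\frac{\sqrt\tau}m\sum_{j=1}^m\mathbb E\Big[\frac{1-\bar q_j}2+\bar q_j\Big]\ge\frac{\sqrt\tau}2.\qquad∎$$

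**Proof of Theorem 6.** The coordinates are the tuples $(B_1,\dots,B_{j-1};i)$ with $j\in[m]$, $B_l\subseteq[\tau]$ and $i\in[\tau]$. For $B=(B_1,\dots,B_m)$, put
$$S(B)=\{(B_1,\dots,B_{j-1};i):j\in[m],\ i\in B_j\},$$
and let $\mathcal S$ consist of all these sets.

Index the predictors by $k\in\{\pm1\}^m$. Draw independent fair signs $\kappa_j$ and $\sigma_{j,i}$, and put $B_j=\{i:\sigma_{j,i}=\kappa_j\}$. There are $m$ stages of $\tau$ rounds. Round $i$ of stage $j$ involves only the coordinate $(B_1,\dots,B_{j-1};i)$. In that coordinate the gradient is $\sigma_{j,i}$, and predictor $k$ predicts $k_j$.

Predictor $\kappa$ errs, by $2$, exactly at the visited coordinates with $i\notin B_j$. None of these lies in $S(B)$. Suppose $B'$ first differs from $B$ at position $j$. Then $S(B')$ agrees with $S(B)$ before stage $j$, and its coordinates after stage $j$ are never visited. So $S(B')$ contains at most $\tau$ of these errors, and $\mathcal N(E_T^\kappa)\le2\tau$.

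Let $y_{j,i}$ be the learner's forecast in the active coordinate in round $i$ of stage $j$. It is independent of $(\sigma_{j,i},\kappa_j)$. Using the set $S(B)$ gives
$$\mathbb E\,\mathcal N(E_T)\ge\sum_{j,i}\mathbb E\big[\mathbf 1\{\sigma_{j,i}=\kappa_j\}\,|\sigma_{j,i}-y_{j,i}|\big]\ge\frac{m\tau}2.\qquad∎$$
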